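# Optimal Componentwise Error Bounds for the Almost Linear Complementarity Problems of Dead Core Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Monotone discretizations of $\Delta u=\lambda u^\mu$, $0<\mu<1$, are almost linear complementarity problems with a non-Lipschitz function. For solutions that are positive and $C^4$ near the fixed boundary, we prove that the standard difference scheme approximates $u^{1-\mu}$ with error $O(h^2)$. This holds in every dimension $d\ge2$, with no assumption on the free boundary. The set $\{u>0\}$ is then recovered with error $O(h)$, in Hausdorff distance and in measure, whereas uniform error bounds give only $O(h^{1-\mu})$. The rate $O(h)$ holds for every monotone scheme whose local order for the Poisson equation, and whose order of accuracy in the boundary values, exceed an explicit number $\kappa_*\in(1,2)$. In the plane $\kappa_*=2/(1+\sqrt\mu)$, and lumped linear finite elements on quasi-uniform Delaunay meshes are covered. The number $\kappa_*$ cannot be lowered.

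**Keywords:** Complementarity problem, M-matrix, error bound, dead core, free boundary.

**Mathematics Subject Classification:** 65N15, 90C33, 35R35.

## 1 Introduction

Let $M\in R^{n\times n}$, and let $\varphi:R^n\to R^n$ be a diagonal mapping with continuous nondecreasing components. The *almost linear complementarity problem* asks for a vector $v$ with
$$v\ge0,\qquad F(v):=Mv+\varphi(v)\ge0,\qquad v^TF(v)=0.\tag{1.1}$$
A standard source of such problems is the reaction-diffusion equation
$$\Delta u=f(x,u),\quad u\ge0\quad\text{in }\Omega,\qquad f(x,s)=s^\mu k(x,s^\gamma).\tag{1.2}$$
Here $\Omega\subset R^d$, $d\ge2$, is a bounded Lipschitz domain, $0<\mu<1$, $\gamma>0$, the function $k\in C^3(R^d\times[0,\infty))$ is positive, and $f$ is nondecreasing in $s$. The model case is $f=\lambda s^\mu$. Since $f$ has infinite slope at $s=0$, the solution may vanish on a *dead core* [3, 9]. The main unknowns are the set $\Omega_+=\{x\in\Omega\mid u(x)>0\}$ and the free boundary $\Gamma=\Omega\cap\partial\Omega_+$. We put
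$$\beta=\frac2{1-\mu}>2,\qquad w=u^{1/\beta}.$$

For $K\ge1$ let $r_0=1/K$. We denote by $\mathcal U_K$ the set of all $u\in C^2(R^d)$ with $0\le u\le K$ which solve (1.2) in $\Omega$ and satisfy
$$u\ge1/K,\quad |D^ju|\le K\ \ (j\le4)\qquad\text{where }\operatorname{dist}(x,\partial\Omega)<2r_0.\tag{1.3}$$
If $\partial\Omega$ is smooth and the boundary values are smooth and positive, then the solution has an extension in some $\mathcal U_K$. Nothing is assumed about $\Gamma$.

A *monotone scheme* of width $h$ has interior nodes $\xi_1,\dots,\xi_n\in\Omega$ and finitely many boundary nodes on $\partial\Omega$. Every point of $\Omega$ lies within $C_0h$ of a node. At an interior node the Laplacian is replaced by
$$\Delta_hv(\xi)=\sum_{\xi'}a_{\xi\xi'}\big(v(\xi')-v(\xi)\big),\qquad a_{\xi\xi'}\ge0,\qquad a_{\xi\xi'}=0\ \text{ if }|\xi-\xi'|>h.$$
The matrix $M$ of $-\Delta_h$ on the interior nodes is required to be nonsingular, so it is an M-matrix.

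The scheme has *order* $\kappa$ if the following holds. For each ball $B$ with centre in $\bar\Omega$ and radius $\ell\in[h,1]$, and each $v\in C^4(R^d)$ with $|D^jv|\le\ell^{-j}$ for $0\le j\le4$, there is a grid function $v^h$ with
$$\Delta_hv^h=\Delta v\ \text{ at the interior nodes in }B,\qquad |v^h-v|\le C_0(h/\ell)^\kappa\ \text{ at all nodes}.\tag{1.4}$$
This concerns only the linear Poisson equation. In Section 5 we check that the standard difference scheme has order 2, and that lumped linear finite elements on quasi-uniform planar Delaunay meshes have every order below 2.

With nonnegative boundary values, $F_i(v)=-\Delta_hv(\xi_i)+f(\xi_i,\max\{v_i,0\})$ defines a problem (1.1). It has a unique solution $u_h$ [2, Theorem 2.3]. For $v\ge0$, the equality $v_i=0$ implies $F_i(v)\le0$. Hence $F(u_h)=0$, and $u_h$ does not exceed its largest boundary value.

Alefeld and Chen [1] and Alefeld and Wang [2] gave componentwise bounds for $|\hat u-u_h|$, where $\hat u$ is an approximation. The bound in [2] comes from a feasible vector of a linear problem, and it is tested on a variant of (1.2). These bounds use $\varphi$ only through $\varphi(\hat u)$, so they gain nothing from its infinite slope. They also do not relate $\hat u$ to $u$ or to $\Omega_+$.

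For finite element methods, Nochetto [13] and Barrett and Shanahan [5] proved uniform bounds for $u-u_h$ which are at best of order $h^2$, up to logarithms. The usual passage to the free boundary [6, 12, 13] turns a uniform error $\varepsilon$ into a distance $\varepsilon^{1/\beta}$. It therefore gives at best $O(h^{1-\mu})$, and we know of no better rate in the literature. For $\mu=0.9$, one of the values tested in [2], this is $O(h^{0.1})$. The sensitivity of computed dead cores to the detection threshold was recently examined in [17].

We will show that for $u\in\mathcal U_K$ the difference scheme with exact boundary values satisfies
$$|u_h-u|\le Ch^2(w+h)^{\beta-2},\qquad |u_h^{1-\mu}-u^{1-\mu}|\le Ch^2\tag{1.5}$$
at all nodes. So the error is smallest where the nonlinearity is worst: it is $O(h^\beta)$ next to $\Gamma$. As a consequence, $\Omega_+$ is recovered with error $O(h)$ for each $\mu\in(0,1)$ (Theorem 3.1).

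The general result, Theorem 2.1, treats inexact solutions $\hat u$ and all orders $\kappa\in(\kappa_*,2]$. Here $\kappa_*$ is the smaller root of
$$\kappa^2-(2\beta+d-2)\kappa+2(\beta+d-2)=0.\tag{1.6}$$
The left side equals $d-1$ at $\kappa=1$ and $4-2\beta$ at $\kappa=2$, so $1<\kappa_*<2$. For $d=2$ we get $\kappa_*=2/(1+\sqrt\mu)$. In Section 4 we prove that (1.5) is attained, for small $h$, whenever the dead core contains a node. We also prove that Theorem 2.1 is false for every $\kappa<\kappa_*$.

Throughout, $c$ and $C$ denote positive constants. In statements about $\mathcal U_K$ they depend only on $\Omega,f,K,\kappa,C_0$. We write $B(x,r)$ for a ball, $S$ for the unit sphere and $\Delta_S$ for its Laplacian. We put $\Lambda=\beta(\beta+d-2)$ and $a=\beta-\kappa_*$. Then $\beta\mu=\beta-2$, and (1.6) says that
$$a(a+d-2)=\mu\Lambda.\tag{1.7}$$
Harnack's inequality and the interior $W^{2,p}$ and Schauder estimates are used as in [10].

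## 2 Error Estimation

Our main theorem bounds the error of an arbitrary approximation in terms of its residual.

**Theorem 2.1.** *Let $\kappa_*<\kappa\le2$, let $u\in\mathcal U_K$, and let a monotone scheme of order $\kappa$ be given. Let $\hat u$ be a grid function with values in $[0,K]$, and put $\hat w=\hat u^{1/\beta}$. Suppose that $\rho\ge h$ and*
$$|\Delta_h\hat u-f(\cdot,\hat u)|\le\rho^\kappa(\hat w+\rho)^{\beta-2-\kappa}\quad\text{at the interior nodes},\tag{2.1}$$
$$|\hat u-u|\le\rho^\kappa\quad\text{at the boundary nodes}.\tag{2.2}$$
*Then at all nodes*
$$|\hat u-u|\le C\rho^\kappa(w+\rho)^{\beta-\kappa},\tag{2.3}$$
$$|\hat w^\kappa-w^\kappa|\le C\rho^\kappa,\qquad|\hat w-w|\le C\rho.\tag{2.4}$$

Conditions (2.1) and (2.2) involve only $\hat u$ and the data, and they hold for all large $\rho$. For $\hat u=u_h$ with exact boundary values we may take $\rho=h$. With $\kappa=2$ this gives (1.5).

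The proof needs three lemmas. The first is classical for constant $k$ [3, 9].

**Lemma 2.2.** *Let $u\in\mathcal U_K$.*

*(a) The function $w$ has Lipschitz constant at most $C$ on $\bar\Omega$.*

*(b) If $x\in\overline{\Omega_+}$ and $0<r\le r_0$, then $w(y)\ge cr$ for some $y\in\bar\Omega$ with $|y-x|\le r$.*

*Proof.* (a) Let $x\in\Omega$ with $\operatorname{dist}(x,\partial\Omega)\ge r_0$, and let $m(r)=\sup_{B(x,r)}u$. For $2r\le r_0$, the inequalities of Harnack and Young give
$$m(r)\le C\big(u(x)+r^2m(2r)^\mu\big)\le C\big(u(x)+r^\beta\big)+2^{-\beta-1}m(2r).$$
Iterating and using $m\le K$, we obtain $m(r)\le C(u(x)+r^\beta)$ for $r\le r_0$. If $w(x)>0$, the gradient estimate with $r=\min\{w(x),r_0\}$ yields
$$|\nabla u(x)|\le C\big(m(r)/r+r\,m(r)^\mu\big)\le Cw(x)^{\beta-1}.$$
Thus $|\nabla w|\le C$ in $\Omega_+$ and in the strip (1.3). Since $w$ is bounded, continuous and zero in the rest of $\Omega$, (a) follows.

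(b) If $u(x)\ge1/K$, take $y=x$. Otherwise $B(x,2r_0)\subset\Omega$, and by continuity we may assume $u(x)>0$. We have $\Delta u\ge k_0u^\mu$ with a constant $k_0>0$. For $c^2=k_0/\Lambda$, the function $b(y)=(c|y-x|)^\beta$ satisfies $\Delta b=k_0b^\mu$. If $u\le b$ on $\partial B(x,r)$, the maximum principle would give $u(x)\le b(x)=0$. □

The second lemma is the monotonicity argument of Weiss [18], written in logarithmic coordinates.

**Lemma 2.3.** *Let $\lambda>0$, and let $U\in C^2(R^d)$ satisfy*
$$\Delta U=\lambda U^\mu,\qquad0\le U\le C(1+|y|)^\beta.\tag{2.5}$$
*Every sequence $r_j\to\infty$ has a subsequence along which $r_j^{-\beta}U(r_j\,\cdot)$ converges uniformly on $S$ to a nonnegative $g\in C^2(S)$ with*
$$\Delta_Sg+\Lambda g=\lambda g^\mu.\tag{2.6}$$

*Proof.* The function $G(t,\omega)=e^{-\beta t}U(e^t\omega)$ is bounded for $t\ge0$ and solves
$$G_{tt}+(2\beta+d-2)G_t+\Delta_SG+\Lambda G=\lambda G^\mu.$$
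By interior estimates it is bounded in $C^{2,\mu}$ for $t\ge1$. Multiplication by $G_t$ gives
$$(2\beta+d-2)\int_SG_t^2=\frac d{dt}\int_S\Big(\frac{|\nabla_SG|^2-G_t^2-\Lambda G^2}2+\frac{\lambda G^{1+\mu}}{1+\mu}\Big).$$
Hence $\int_1^\infty\int_SG_t^2<\infty$. A subsequence of the translates $G(\cdot+\log r_j,\cdot)$ therefore converges locally in $C^2$ to a solution that does not depend on $t$. □

The next lemma supplies the function that takes the place of the feasible vector in [2]. It must grow faster than the error, and its growth rate determines $\kappa_*$. Reading off such a rate from eigenvalues on tangent cones is an idea from minimal surface theory, see Simon [16].

**Lemma 2.4.** *Let $U$ satisfy (2.5), let $Z\ge1$ be locally Lipschitz with $Z(y)=o(|y|^\beta)$ as $|y|\to\infty$, and let $0<\alpha<a$. Then there is a positive $\psi\in C^2(R^d)$ with*
$$\Delta\psi<\lambda\mu(U+Z)^{\mu-1}\psi,\qquad\lim_{|y|\to\infty}|y|^{-\alpha}\psi(y)=\infty.$$

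*Proof.* For an $\varepsilon>0$ to be chosen, put
$$V=\lambda\mu\big(U+2Z+\varepsilon|y|^\beta\big)^{\mu-1}.$$
Solve $\Delta\psi=V\psi$ in $B(0,R)$ with a positive constant boundary value, normalized by $\psi(0)=1$, and let $R\to\infty$. By Harnack's inequality, a subsequence converges to a positive solution $\psi$ on $R^d$. It satisfies the first assertion.

Since $|y|^2V$ is bounded, Harnack's inequality also bounds the ratio of the maximum and the minimum of $\psi$ on $\{|y|=r\}$, uniformly in $r$. So it suffices to estimate $H(t)=\|\psi(e^t\,\cdot)\|_{L^2(S)}$ from below.

Let $\nu(t)$ be the lowest eigenvalue of $-\Delta_S+e^{2t}V(e^t\,\cdot)$. The Cauchy–Schwarz inequality gives $HH''\ge\int_S\psi\,\psi_{tt}$, and so $H''+(d-2)H'\ge\nu H$. Moreover $H'\ge0$, because $\psi^2$ is subharmonic. Thus $X=H'/H$ satisfies
$$X\ge0,\qquad X'\ge\nu-X(X+d-2).\tag{2.7}$$

By Lemma 2.3, every sequence $t_j\to\infty$ has a subsequence along which the potentials converge uniformly to $\lambda\mu g_\varepsilon^{\mu-1}$, where $g_\varepsilon=g+\varepsilon$ and $g$ solves (2.6). By concavity of $s^\mu$,
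$$(-\Delta_S+\lambda g_\varepsilon^{\mu-1})g_\varepsilon=\Lambda g+\lambda(g_\varepsilon^\mu-g^\mu)\ge\Lambda g_\varepsilon-\varepsilon\big(\Lambda-\lambda\mu g_\varepsilon^{\mu-1}\big).$$
The last bracket is positive only where $g_\varepsilon>(\lambda\mu/\Lambda)^{1/(1-\mu)}$. Hence the right side is at least $(\Lambda-C_1\varepsilon)g_\varepsilon$, with $C_1$ independent of $g$ and $\varepsilon$. Testing with the positive first eigenfunction shows that $-\Delta_S+\lambda g_\varepsilon^{\mu-1}\ge\Lambda-C_1\varepsilon$. Therefore, in the sense of quadratic forms,
$$-\Delta_S+\lambda\mu g_\varepsilon^{\mu-1}\ \ge\ \mu\big(-\Delta_S+\lambda g_\varepsilon^{\mu-1}\big)\ \ge\ \mu(\Lambda-C_1\varepsilon).$$

Fix $\alpha'\in(\alpha,a)$. By (1.7) we can choose $\varepsilon$ so that $\liminf_{t\to\infty}\nu(t)>\alpha'(\alpha'+d-2)$. For large $t$, (2.7) then gives $X'\ge c>0$ whenever $X\le\alpha'$. Hence eventually $X\ge\alpha'$, and $H(t)\ge ce^{\alpha't}$. □

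*Proof of Theorem 2.1.* Let $t\ge0$ be the smallest number such that
$$|\hat u-u|\le t^\kappa(w+t)^{\beta-\kappa}\quad\text{at all nodes}.\tag{2.8}$$
Equality holds at some node, so $t^\beta\le K$. For (2.3) it suffices to prove $t\le C\rho$.

Suppose that this fails. Then there are schemes and data $u_j,\hat u_j,h_j,\rho_j$, with the same $K$ and $C_0$, for which $t_j/\rho_j\to\infty$. Let $x_j$ be a node of equality in (2.8). We pass to subsequences without further mention.

*Step 1: Rescaling.* There are two cases.

- Case A: $w_j(x_j)+t_j\to0$. We put $L_j=w_j(x_j)+t_j$.
- Case B: $w_j(x_j)+t_j\ge c$. We put $L_j=1$.

In the variable $y=(x-x_j)/L_j$ we define
$$U_j=L_j^{-\beta}u_j,\qquad\hat U_j=L_j^{-\beta}\hat u_j,\qquad\tau_j=t_j/L_j,\qquad e_j=\tau_j^{-\kappa}(\hat U_j-U_j),$$
$$\Delta_j=L_j^2\Delta_{h_j},\qquad f_j(y,s)=s^\mu k\big(x_j+L_jy,(L_j^\beta s)^\gamma\big).$$
Then $\Delta U_j=f_j(y,U_j)$ in the rescaled domain. We may assume $\tau_j\to\tau\in[0,\infty)$, and we have $h_j/L_j\le\rho_j/L_j\to0$. By (2.8) and Lemma 2.2(a), at all nodes,
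$$|e_j|\le(U_j^{1/\beta}+\tau_j)^{\beta-\kappa}\le Z(y):=C(1+|y|)^{\beta-\kappa},\qquad|e_j(0)|\ge c.\tag{2.9}$$
Here we take $C\ge1$. Condition (2.1) becomes
$$R_j:=\tau_j^{-\kappa}\big|\Delta_j\hat U_j-f_j(y,\hat U_j)\big|\le(\rho_j/t_j)^\kappa\big(\hat U_j^{1/\beta}+\rho_j/L_j\big)^{\beta-2-\kappa}.\tag{2.10}$$
Where $e_j\ne0$, let $q_j$ be the difference quotient of $f_j(y,\cdot)$ between $U_j$ and $\hat U_j$.

*Step 2: The comparison function.* We construct a continuous $V_0$ and a $C^2$ function $\psi$ with
$$\Delta\psi<V_0\psi,\qquad q_j\ge V_0-o(1)\ \text{ uniformly on bounded sets}.\tag{2.11}$$
In Case B take $V_0=0$ and $\psi=R^2-|y|^2$ with $R>\operatorname{diam}\Omega$.

In Case A we have $u_j(x_j)\to0$. By (1.3), the rescaled domains contain the balls $|y|<2r_0/L_j$. By (2.9) and interior estimates, $U_j$ is locally bounded in $C^{2,\mu}$. Hence $U_j\to U$ locally in $C^2$, where $U$ satisfies (2.5) with $\lambda=\lim k(x_j,0)$. We have $\partial_sf_j=(\lambda\mu+o(1))s^{\mu-1}$, uniformly for bounded $y$ and bounded $s>0$. Also $\hat U_j\le U_j+Z$, because $\tau_j\le1$. So the second part of (2.11) holds with $V_0=\lambda\mu(U+Z)^{\mu-1}$. We take $\psi$ from Lemma 2.4 with $\alpha=\beta-\kappa$. This is allowed because $\kappa>\kappa_*$.

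Let $\theta_j$ be the maximum of $|e_j|/\psi$ over the nodes, attained at $y_j$. By (2.9) and the choice of $\psi$, the numbers $\theta_j$ lie between two positive constants and the points $y_j$ are bounded. We may assume that $\theta_j\to\theta>0$, that $y_j\to\bar y$, and that $e_j(y_j)$ has a fixed sign $\sigma$.

*Step 3: Consistency near $\bar y$.* Let $B$ be a small ball around $\bar y$. If $v_j\to v$ in $C^2$ on a neighbourhood of $\bar B$, then there are grid functions $v_j^h$ with
$$v_j^h-v_j\to0,\qquad\Delta_jv_j^h-\Delta v_j\to0,\tag{2.12}$$
uniformly at the nodes and at the interior nodes in $B$, respectively. To see this, approximate $v$ in $C^2(\bar B)$ by smooth functions with compact support, apply (1.4) to each of them, and take a diagonal sequence.

We claim that for small enough $B$ there are grid functions $U_j^h$ with, in the same sense,
$$U_j^h-U_j=o(\tau_j^\kappa),\qquad\Delta_jU_j^h-\Delta U_j=o(\tau_j^\kappa).\tag{2.13}$$
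By interior estimates or by (1.3), the $U_j$ are bounded in $C^{2,\mu}$ near $\bar y$. If $\tau>0$, then (2.13) follows from (2.12).

If $\tau=0$, then (2.9) and $|e_j(y_j)|\ge c$ show that $U_j(y_j)\ge c$. Hence $U_j\ge c$ on a fixed neighbourhood of $\bar y$. On a smaller one, $U_j$ is bounded in $C^4$, by Schauder estimates or by (1.3). We multiply $U_j$ by a cutoff function and apply (1.4). This gives $\Delta_jU_j^h=\Delta U_j$ and
$$|U_j^h-U_j|\le C(h_j/L_j)^\kappa=C(h_j/t_j)^\kappa\tau_j^\kappa=o(\tau_j^\kappa)$$
in $B$, which proves the claim.

*Step 4: The contradiction.* We use the touching argument for monotone schemes [4], with a perturbed test function as in [8]. Let $\varepsilon>0$ and $\chi=\theta\psi+\varepsilon|y-\bar y|^2$. Let $\chi_j^h$ be given by (2.12) for $v_j=\chi$. At the nodes in $B$ put
$$E_j=\sigma\tau_j^{-\kappa}(\hat U_j-U_j^h)-\chi_j^h=\sigma e_j-\chi+o(1).$$
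Then $E_j\le-\varepsilon|y-\bar y|^2+o(1)$ and $E_j(y_j)\to0$. So a node $z_j$ maximizing $E_j$ satisfies
$$z_j\to\bar y,\qquad\sigma e_j(z_j)\to\theta\psi(\bar y)>0.$$
In Case A there are no boundary nodes in $B$ for large $j$. In Case B, (2.2) gives $|e_j|\le(\rho_j/t_j)^\kappa\to0$ at the boundary nodes. Hence, for large $j$, $z_j$ is an interior node whose neighbours lie in $B$. Therefore $\Delta_jE_j(z_j)\le0$, which gives
$$q_j(z_j)\,\sigma e_j(z_j)\le\Delta\chi(z_j)+R_j(z_j)+o(1).\tag{2.14}$$

We show that $R_j(z_j)\to0$. The values $\hat U_j(z_j)$ are bounded, so this follows from (2.10) if $\beta-2-\kappa\ge0$. It also follows if $\tau=0$, since then $\hat U_j(z_j)=U_j(z_j)+o(1)\ge c$. In the remaining case,
$$R_j(z_j)\le\tau_j^{-\kappa}(\rho_j/L_j)^{\beta-2}\to0.$$
Now (2.14) yields $\theta V_0(\bar y)\psi(\bar y)\le\theta\Delta\psi(\bar y)+2d\varepsilon$. For small $\varepsilon$ this contradicts (2.11). Thus (2.3) is proved.

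*Step 5: Proof of (2.4).* If $w\ge C'\rho$ with $C'$ large, then $|\hat u-u|\le C\rho^\kappa w^{\beta-\kappa}\le u/2$. The mean value theorem for $s^{\kappa/\beta}$ gives $|\hat w^\kappa-w^\kappa|\le C\rho^\kappa$. If $w<C'\rho$, then $\hat w\le C\rho$ by (2.3), and the same bound holds. Finally, $|\hat w-w|^\kappa\le|\hat w^\kappa-w^\kappa|$ because $\kappa\ge1$. □

## 3 Discussion of the Free Boundary

The set $\Omega_+$ is recovered from $\hat u$ by a threshold, as in [12]. Theorem 2.1 allows a threshold of size $h^\beta$ in place of $h^2$. Let $\pi(x)$ be the node nearest to $x$, with ties broken by a fixed ordering, and define
$$\hat\Omega_+=\{x\in\Omega\mid\hat u(\pi(x))>(A\rho)^\beta\},\qquad\hat\Gamma=\Omega\cap\partial\hat\Omega_+.$$

**Theorem 3.1.** *Under the assumptions of Theorem 2.1 there are constants $A_0,c,C$ such that, for $A\ge A_0$ and $A\rho\le c$,*
$$\hat\Omega_+\subset\Omega_+,\qquad\sup_{x\in\Omega_+}\operatorname{dist}(x,\hat\Omega_+)\le CA\rho,\qquad\operatorname{meas}(\Omega_+\setminus\hat\Omega_+)\le CA\rho.$$
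*Every point of $\Gamma$ lies within $CA\rho$ of $\hat\Gamma$. If in addition $w\ge c_1\operatorname{dist}(\cdot,\Gamma)$ in $\Omega_+$ for some $c_1>0$, then every point of $\hat\Gamma$ lies within $2A\rho/c_1$ of $\Gamma$.*

The last assertion needs an additional condition, since $u$ may have an arbitrarily small positive minimum and no free boundary. For the measure estimate we need the following lemma. Estimates of this kind go back to Phillips [14] and Alt and Phillips [3] for constant $k$.

**Lemma 3.2.** *For $u\in\mathcal U_K$ and $\varepsilon>0$ we have $\operatorname{meas}\{x\in\Omega\mid0<w\le\varepsilon\}\le C\varepsilon$.*

*Proof.* In $\Omega_+$ put $Q=|\nabla w|^2$ and $N=k(x,u^\gamma)/\beta$. Equation (1.2) says that
$$T:=(\beta-1)Q-N=-w\Delta w.$$
By Lemma 2.2, $Q$ and $T$ are bounded. Hence $w^2|\Delta N|\le Cw^\delta$ with $\delta=\min\{1/2,\beta\gamma\}$. Define
$$\mathcal Lv=\frac{w^2\Delta v}{2(\beta-1)}+w\nabla w\cdot\nabla v-Qv.$$
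From $\Delta Q\ge2\nabla w\cdot\nabla\Delta w$ we obtain $\mathcal LT\ge-Cw^\delta$. For real $s$,
$$\mathcal Lw^s=w^s\Big(\frac{s((s-1)Q-T)}{2(\beta-1)}+(s-1)Q\Big).$$
Where $T>0$ we have $Q\ge c$ and $T\le(\beta-1)Q$. At such points $\mathcal Lw^\delta\le-cw^\delta/2$ and $\mathcal Lw^{-1}\le0$.

Let $v=T-C_1w^\delta-\eta/w$ with $\eta>0$. If $C_1$ is large, independently of $\eta$, then $v<0$ on $\partial\Omega$ and $\mathcal Lv>0$ wherever $v>0$. Also $v\to-\infty$ at $\Gamma$. So $v$ has no positive maximum. Letting $\eta\to0$, we get
$$\Delta w\ge-C_1w^{\delta-1}\quad\text{in }\Omega_+.$$

Let $\varepsilon\le\varepsilon_0:=(2K)^{-1/\beta}$, and define $G$ by $G(0)=0$ and $G'(s)=\min\{1,(s/\varepsilon)^{\beta-1}\}$. Then $G(w)$ is a $C^{1,1}$ function of $u$. Almost everywhere, its Laplacian is $\varepsilon^{1-\beta}Nw^{\beta-2}$ where $w\le\varepsilon$, and $\Delta w$ where $w>\varepsilon$. We integrate against a fixed cutoff function in $C_0^\infty(\Omega)$, with values in $[0,1]$, which equals 1 outside the strip (1.3). This gives
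$$\varepsilon^{-1}\operatorname{meas}\{\varepsilon/2<w\le\varepsilon\}\le C+C\int_{\{w>\varepsilon\}}w^{\delta-1},$$
where the sets are taken in $\Omega$. Let $b_j$ be the left side for $\varepsilon=2^{-j}\varepsilon_0$. Then $b_j\le C+C\sum_{i<j}2^{-i\delta}b_i$, so the $b_j$ are bounded by the discrete Gronwall inequality. Summation over $j$ proves the lemma. □

*Proof of Theorem 3.1.* By (2.4) and Lemma 2.2(a), there is a constant $A_0$ with $|\hat w(\pi(x))-w(x)|\le A_0\rho$ in $\Omega$. Hence
$$\{x\in\Omega\mid w>2A\rho\}\subset\hat\Omega_+\subset\Omega_+.$$
The measure estimate follows from Lemma 3.2. Lemma 2.2(b), with $r$ a suitable multiple of $A\rho$, gives the distance estimate for all $x\in\overline{\Omega_+}$. If $x\in\Gamma$, then $x\notin\hat\Omega_+$, so the segment from $x$ to a nearby point of $\hat\Omega_+$ meets $\hat\Gamma$. Finally, $\hat\Gamma\subset\overline{\Omega_+}$ and $w\le2A\rho$ on $\hat\Gamma$, which gives the last assertion. □

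Theorem 2.1 also contains a stability result for the differential equation.

**Corollary 3.3.** *Let $\kappa_*<\kappa\le2$, and let $u,\tilde u\in\mathcal U_K$ differ by at most $\eta>0$ on $\partial\Omega$. Then $|u^{1/\beta}-\tilde u^{1/\beta}|\le C\eta^{1/\kappa}$ in $\Omega$, and their sets of positivity have Hausdorff distance at most $C\eta^{1/\kappa}$.*

*Proof.* Take $\rho=\eta^{1/\kappa}$, and let $\hat u$ be the restriction of $\tilde u$ to the nodes of the difference scheme. Since $\tilde u\in C^2$, its residual tends to zero uniformly as $h\to0$. So (2.1) holds for small $h$, and (2.4) gives the first assertion. The second follows from Lemma 2.2(b). □

In the plane this gives every Hölder exponent below $(1+\sqrt\mu)/2$. The bound $|u-\tilde u|\le\eta$ from the maximum principle gives only $(1-\mu)/2$.

## 4 Comparison with Lower Bounds

In this section we use the standard difference scheme. First we show that (1.5) cannot be improved at the free boundary.

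**Theorem 4.1.** *Let $u\in\mathcal U_K$, let $u_h$ have exact boundary values, and let $h\le c$. If $u$ vanishes at some node, then there is a node $\xi$ with $u(\xi)=0$ and $u_h(\xi)\ge ch^\beta$. Consequently,*
$$ch^2\le\max_{\rm nodes}|u_h^{1-\mu}-u^{1-\mu}|\le Ch^2.$$

*Proof.* Moving along a grid line, we find a node $\xi$ with $u(\xi)=0$ that has a neighbour in $\Omega_+$. By Lemma 2.2 and (2.4), there is a node with $u_h\ge h^\beta$ at most $m$ grid steps from $\xi$, where $m$ is a constant. For small $h$, all nodes involved have the regular $(2d+1)$-point stencil.

If $u_h=sh^\beta$ at one of these nodes, the discrete equation gives $u_h\le(2ds+Cs^\mu)h^\beta$ at each neighbour. Hence the $m$-th iterate of $s\mapsto2ds+Cs^\mu$ is at least 1 at $s=u_h(\xi)/h^\beta$. This iterate is continuous and vanishes at 0. So $u_h(\xi)\ge ch^\beta$. □

Next we show that $\kappa_*$ is the exact threshold.

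**Theorem 4.2.** *Let $0<\kappa<\kappa'<\kappa_*$, $\Omega=(-1,1)^d$, $f=\Lambda s^\mu$, and $u=|x|^\beta$ on $\bar\Omega$. For all small $h$ there is a uniformly bounded $\hat u\ge0$ that satisfies (2.1) and (2.2) with $\rho=h$, and*
$$\max_{\rm nodes}|\hat w-w|\ge ch^{\kappa/\kappa'}.$$
*Thus (2.4) fails for $\kappa<\kappa_*$. Corollary 3.3 also fails for $\kappa<\kappa_*$.*

*Proof.* Consider the solution of $\Delta U=\Lambda U^\mu$ in a ball with a small positive constant boundary value. It is radial and nondecreasing in $r=|x|$. By the comparison in Lemma 2.2(b), it vanishes near the centre. We continue it as a solution of the radial equation, which is possible for all $r$ because $\mu<1$. After rescaling, we have an entire radial solution $U$ that vanishes exactly for $r\le1$.

The difference $v=r^\beta-U$ satisfies $v(1)=1$, $v'(1)=\beta$ and
$$(r^{d-1}v')'=\Lambda r^{d-1}(r^{\beta\mu}-U^\mu).$$
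So $v$ and $v'$ stay positive for $r\ge1$, and $U$ satisfies (2.5). By Lemma 2.3, the only possible limit points of $z=U/r^\beta$ as $r\to\infty$ are 0 and 1. The comparison in Lemma 2.2(b) gives $U\ge c(r-1)^\beta$ for $r\ge1$. Hence $z\to1$.

The function $X=rv'/v>0$ satisfies
$$rX'=\Lambda\frac{1-z^\mu}{1-z}-X(X+d-2).$$
The first term tends to $\mu\Lambda=a(a+d-2)$. Therefore $\limsup X\le a<\beta-\kappa'$, and $v\le Cr^{\beta-\kappa'}$ for $r\ge1$.

For small $R$, the solutions $u_R(x)=R^\beta U(x/R)$ vanish on $B(0,R)$ and satisfy
$$0\le u-u_R\le CR^{\kappa'}\quad\text{near }\partial\Omega.$$
After a cutoff far from $\Omega$, they and $u$ belong to one class $\mathcal U_K$. This disproves Corollary 3.3 for the exponent $\kappa$.

Now choose $R=ch^{\kappa/\kappa'}$, so that $u-u_R\le h^\kappa$ on $\partial\Omega$. Let $\hat u$ be the discrete solution with the boundary values of $u_R$. Then (2.1) and (2.2) hold with $\rho=h$. Theorem 2.1, applied to $u_R$ with order 2, gives $\hat w\le Ch$ at the nodes in $B(0,R)$. Since $w=|x|$ and $R/h\to\infty$, we obtain $\max|\hat w-w|\ge R/2$ for small $h$. □

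## 5 Examples and Remarks

It remains to verify (1.4) for the two schemes named in the introduction. In both, $h$ is small, and the nodes are $C_0h$-dense because $\Omega$ is Lipschitz. Let $B=B(x_0,\ell)$ and $v$ be as in (1.4).

**Example 5.1** (The standard difference scheme has order 2). The interior nodes are the points of $h\mathbb Z^d\cap\Omega$. From each of them we move in the $2d$ coordinate directions by the distance $h$, or until we meet $\partial\Omega$. The operator $\Delta_h$ is the sum of the resulting three-point second differences. This is the Shortley–Weller scheme. On the unit square with $1/h$ an integer, it gives the five-point matrix of [2, Example 5.1]. It is exact for quadratic polynomials, which shows that $M$ is a nonsingular M-matrix.

The truncation error $\Delta v-\Delta_hv$ is $O(h\ell^{-3})$ at nodes with a boundary neighbour, and $O(h^2\ell^{-4})$ at the other interior nodes. Let $z$ solve $\Delta_hz=\Delta v-\Delta_hv$ at the interior nodes in $B$, with $z=0$ at all other nodes.

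Let $I$ be the indicator function of the interior nodes. Then $-\Delta_hI\ge0$, and $-\Delta_hI\ge h^{-2}$ at nodes with a boundary neighbour. The discrete maximum principle gives
$$|z|\le Ch^2\ell^{-4}\big(4\ell^2-|x-x_0|^2\big)+Ch^3\ell^{-3}I\le C(h/\ell)^2\quad\text{in }B.$$
So $v^h=v+z$ satisfies (1.4) with $\kappa=2$.

**Example 5.2** (Lumped linear finite elements have every order $\kappa<2$). Let $d=2$. Take a quasi-uniform triangulation, with largest diameter $h$, of a fixed square that contains the 4-neighbourhood of $\Omega$. The nodes are the vertices in $\bar\Omega$. We assume that every edge issuing from a vertex in $\Omega$ ends in $\bar\Omega$, and that the two angles opposite such an edge have sum at most $\pi$. With the hat functions $\chi_\xi$ and the masses $m_\xi=\int\chi_\xi$, put
$$\Delta_hz(\xi)=-m_\xi^{-1}\int\nabla z\cdot\nabla\chi_\xi.$$
By the angle condition this is a monotone scheme.

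Only the values of $v^h$ in $B(x_0,2\ell)$ enter the equation in (1.4). So we may cut off $v$ and assume that it is supported in $B(x_0,3\ell)$. Let $P_h$ be the Ritz projection on the square and $I_h$ the nodal interpolation. Rannacher and Scott [15] proved that, for quasi-uniform triangulations of a convex polygon and $v\in W^{2,p}$ vanishing on its boundary,
$$\|v-P_hv\|_{L^p}\le C_ph^2\|v\|_{W^{2,p}},\qquad2\le p<\infty.$$
With the interpolation estimate and the inverse inequality we get
$$\|I_hv-P_hv\|_{L^\infty}\le C_p(h/\ell)^{2-2/p}.\tag{5.1}$$

Let $Y$ be the span of the hat functions of the interior nodes in $B$. Define $z\in Y$ by
$$\int\nabla z\cdot\nabla\chi=\int\big(\chi\Delta v-I_h(\chi\Delta v)\big)\qquad\text{for all }\chi\in Y.$$
Then $v^h=P_hv+z$ satisfies the equation in (1.4). By elementwise interpolation estimates and Poincaré's inequality, the modulus of the right side is at most
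$$Ch^2\int\big(\ell^{-4}|\chi|+\ell^{-3}|\nabla\chi|\big)\le b\,\|\nabla\chi\|_{L^1},\qquad b=Ch^2\ell^{-3}.$$

We bound $z$ by the truncation method of Ciarlet and Raviart [7]. For $s\ge0$ let $z_s=I_h\max\{z-s,0\}$, and let $A(s)$ be the area of its support. The angle condition gives
$$\|\nabla z_s\|_{L^2}^2\le\int\nabla z\cdot\nabla z_s\le b\,\|\nabla z_s\|_{L^1}.$$
Hence $\|\nabla z_s\|_{L^1}\le bA(s)$. The embedding of $W_0^{1,1}$ into $L^2$ yields $J(s):=\|z_s\|_{L^1}\le CbA(s)^{3/2}$. Moreover, for almost all $s$,
$$-J'(s)=\sum_{z(\xi)>s}m_\xi\ge A(s)/3.$$
So $-(J^{1/3})'\ge cb^{-2/3}$ as long as $J>0$. Since $J(0)\le Cb\ell^3$, we obtain $z\le Cb\ell\le C(h/\ell)^2$. The same holds for $-z$. Together with (5.1), this proves (1.4) with $\kappa=2-2/p$.

Since $\kappa_*<2$, Theorem 3.1 gives the rate $O(h)$ for this scheme as well, without a logarithmic factor.

**Remark 5.3.** The constant in Theorem 2.1 comes from a compactness argument. It is uniform on $\mathcal U_K$, so it does not deteriorate when a dead core appears or changes its topology, but it is not explicit. If $A_0$ is unknown, the choice $A=|\log h|$ with $\rho=h$ is admissible for small $h$ and gives the rate $O(h|\log h|)$.

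**Remark 5.4.** We leave the borderline order $\kappa=\kappa_*$ open. Our assumptions exclude the obstacle case $\mu=0$ and singularities of $u$ at corners of $\Omega$. They also exclude source terms and dead cores that reach $\partial\Omega$, so they do not cover the particular test data of [2].
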